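# Binary tensor regression with proportionally many Gaussian features: a phase transition and spurious factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary tensor is regressed on Gaussian features along each mode. The number of features is a fraction $\lambda_k\in(0,1)$ of the mode length, and the true coefficient has a fixed Tucker core. We analyze the maximum likelihood estimate (MLE) with no penalty, entrywise bound or rank constraint. Its normalized size either converges or diverges, where non-existence counts as divergence. A convex program that does not involve the responses decides which, and gives the law of the MLE in the first case. Without signal, the transition is at $\prod_k\lambda_k=1/2$. With any nonzero signal, two conclusions of the theory for independent Gaussian covariates fail. For suitably unbalanced $\lambda_k$, the MLE diverges with arbitrarily many observations per parameter. When it stays bounded, it contains spurious factors of the same order as the signal.

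## 1 Preliminaries

A $d_1\times\cdots\times d_K$ tensor is identified with a vector in $\mathbb R^n$, $n=\prod_kd_k$, and $z_{(k)}$ is its mode-$k$ unfolding. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, and the $L^2$ norm of a scalar random variable. For a matrix $N$, put $\|N\|_4^4=\sum_{ij}N_{ij}^4$, and let $\mathrm{off}(N)$ be $N$ with its diagonal set to zero. Limits are taken as $\min_kd_k\to\infty$, and "whp" means with probability tending to one. Constants $c,C>0$ do not depend on the dimensions.

Let $\sigma(z)=1/(1+e^{-z})$ and $\ell(z,y)=\log(1+e^z)-yz$. Write $\mathrm{Br}_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. Let $G\sim N(0,1)$ and $Y\sim\mathrm{Bernoulli}(\sigma(\theta))$ be independent, where the variables $Y$ for different $\theta$ are obtained by thresholding one uniform variable. Put $\mathcal W=\{W\in L^2:\mathbb EW=\mathbb E[GW]=0\}$. For $\alpha=(m,s,t)$ with $t\ge0$, define
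$$F_\theta(m,s,t)=\min\{\mathbb E\,\ell(Z,Y):\ Z=m+sG+W,\ W\in\mathcal W,\ \|W\|\le t\}.\tag{1}$$

**Property 1.** *The minimizer in (1) is unique. Let $V=\sigma(Z)-Y$, and let $V^\perp$ be its projection on $\mathcal W$. Then:*

1. *$V^\perp\ne0$ and $W=-tV^\perp/\|V^\perp\|$.*
2. *$F_\theta$ is strictly convex. Its gradient $(\mathbb EV,\mathbb E[GV],-\|V^\perp\|)$ is bounded and jointly continuous in $(\theta,\alpha)$.*
3. *$\mathbb E\,\mathrm{Br}_{\ell(\cdot,Y)}(Z',Z)\le\mathrm{Br}_{F_\theta}(\alpha',\alpha)\le\|\alpha'-\alpha\|^2/8$, where $Z'$ is the minimizer at $\alpha'$.*
4. *$\beta:=\partial_sF_\theta/s$ lies in $(0,1/4]$ for $s>0$. We set $\beta=1/4$ at $s=0$.*

## 2 Results

Consider a tensor $y\in\{0,1\}^{d_1\times\cdots\times d_K}$ whose entries are independent given feature matrices $X_k\in\mathbb R^{d_k\times p_k}$, with
$$\mathbb P(y_i=1\mid X_1,\dots,X_K)=\sigma(\theta_i),\qquad\theta=\mathcal B\times_1X_1\times_2\cdots\times_KX_K.$$
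This is the model of [Draft]. That paper bounds the error of an entrywise-constrained estimate, and lists exploding estimates and sensitivity to the core tensor as unresolved. We study these phenomena under the design of its Example 1.

**Assumption 1** (Proportional Gaussian features). *The order $K\ge2$ is fixed. The $X_k$ are independent with i.i.d. $N(0,1)$ entries, and $p_k/d_k\to\lambda_k\in(0,1)$. Also $\mathcal B=\mathcal C\times_1Q_1\cdots\times_KQ_K$, where the core $\mathcal C\in\mathbb R^{r_1\times\cdots\times r_K}$ is fixed and the $Q_k$ are deterministic with orthonormal columns.*

Put $p=\prod_kp_k$ and $\kappa=\prod_k\lambda_k=\lim p/n$. Let $X=\bigotimes_kX_k$, let $L$ be its column space, and let $H=\bigotimes_kH_k$ be the projection on $L$. The MLE $\hat z=X\hat{\mathcal B}$ minimizes $\mathcal L(z)=\sum_i\ell(z_i,y_i)$ over $L$.

We compare $\mathcal L$ with a *lifted likelihood*. Let $\mathcal K$ be the cone of pairs $(m,T)$, where $m\in L$ and $T$ is an $n\times n$ matrix with columns in $L$ and nonnegative diagonal. Its norm is $(\|m\|^2+\|T\|_F^2)^{1/2}$. Define
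$$\mathcal F(m,T)=\sum_iF_{\theta_i}(m_i,s_i,t_i),\qquad t_i=T_{ii},\quad s_i=\Big(\sum_{j\ne i}T_{ij}^2\Big)^{1/2}.$$
Let $P=(m,T)$ minimize $\mathcal F$ over $\mathcal K$, and let $(Z_i,Y_i)$ be the corresponding variables in (1). A minimizer that does not exist is assigned norm $\infty$.

**Theorem 1** (Phase transition). *Under Assumption 1, there is a non-random $R=R(\lambda,\mathcal C)\in[0,\infty]$ such that*
$$\|\hat z\|/\sqrt n\to R\quad\text{and}\quad\|P\|/\sqrt n\to R\quad\text{in probability.}$$

1. *If $R(\lambda,\mathcal C)<\infty$ and $\lambda'\le\lambda$ coordinatewise, then $R(\lambda',\mathcal C)<\infty$. For each $\mathcal C$, $R$ is finite when $\max_k\lambda_k$ is small enough.*
2. *If $\kappa>1/2$, then $R=\infty$. If $\kappa<1/2$ and $\mathcal C=0$, then $R<\infty$.*
3. *If $\mathcal C\ne0$, then for every $\lambda_1\in(0,1)$ we have $R=\infty$ once $\lambda_2,\dots,\lambda_K$ are close enough to one.*

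By parts 1 and 3, for any nonzero core, both phases occur at every sufficiently small value of $\kappa$. Counting parameters therefore cannot locate the transition.

**Theorem 2** (Law of the MLE). *Suppose Assumption 1 holds and $R<\infty$. Put $\Xi=\sqrt n\,X^+$, where $X^+$ is the pseudoinverse, and $\bar{\mathcal B}=X^+m$. Let $\tau_j$ be the norm of row $j$ of $\Xi T$. Then $c\le\tau_j\le C$ for all $j$ whp, and, in probability,*
$$\frac1n\sum_i\big[\psi_i(\hat z_i,y_i)-\mathbb E\psi_i(Z_i,Y_i)\big]\to0,\qquad\frac1n\langle\hat z-m,x\rangle\to0,$$
$$\frac1p\sum_j\Big[\tilde\psi_j\big(\sqrt n(\hat{\mathcal B}_j-\bar{\mathcal B}_j)\big)-\mathbb E\tilde\psi_j(\tau_jG)\Big]\to0.$$
*Here $\psi_i,\tilde\psi_j$ are 1-Lipschitz and $\|x\|\le C\sqrt n$. They may depend on the features and on auxiliary randomness, but not on $y$. The expectations are over $G$ and $Y_i$.*

**Theorem 3** (Spurious factors). *Suppose Assumption 1 holds, $R<\infty$ and $\mathcal C\ne0$. There is $c>0$ such that, whp,*
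$$\max_k\big\|(I-Q_kQ_k^T)\hat{\mathcal B}_{(k)}\big\|\ge c.$$

**Remark 1.** Suppose instead that each observation has its own independent standard Gaussian covariate vector. Then the transition depends only on $p/n$ and the signal strength [Cover, 1965; Candès and Sur, 2020]. The bounded MLE is a multiple of the truth plus isotropic noise [Sur and Candès, 2019], so the norm in Theorem 3 tends to zero. Multi-mode features preserve Cover's constant $1/2$ under the null, but any signal destroys both of the other conclusions.

**Remark 2.** The closest earlier results do not cover this design.

(1) **Tensor models.** [Wang and Li, 2020; Hu, Lee and Wang, 2022] give error rates for rank-constrained estimates with bounded logits.

(2) **Dependent covariates.** Universality is known for independent observations [Montanari and Saeed, 2022] and for block-dependent or weakly dependent ones [Mallory, Huang and Austern, 2025]. Here $\prod_kd_k$ observations share $\sum_kd_k$ feature vectors.

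(3) **Fixed designs.** [Lei, Bickel and El Karoui, 2018] prove asymptotic normality for strongly convex losses in linear models, without a formula for the variance. [Dudeja, Sen and Lu, 2024] and the universality theorem for deterministic matrices in [Gorini et al., 2026] require off-diagonal entries of size $n^{-1/2+o(1)}$. A constant fraction of $\|H\|_F^2$ comes from entries of size $d_k^{-1/2}$.

**Remark 3.** Several ideas are borrowed. The optimality conditions of $\mathcal F$ are of adaptive TAP type [Opper and Winther, 2001]. For i.i.d. designs, [Bellec and Koriyama, 2023] obtain state equations from a convex problem over random variables. Lemma 5 uses a divergence-free iteration [Ma and Ping, 2017], started at stationarity as in [Donoho and Montanari, 2016]. The use of the second-order Poincaré inequality follows Lei, Bickel and El Karoui, and Lemma 1(b) is a form of the tensorization in [Indyk and Szarek, 2010].

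## 3 Computation

**Algorithm.** The gradient of $\mathcal F$ is
$$\nabla_m\mathcal F=(\partial_mF_{\theta_i})_i,\qquad\nabla_T\mathcal F=\mathrm{diag}(\beta_i)\,\mathrm{off}(T)+\mathrm{diag}(\partial_tF_{\theta_i}).\tag{2}$$
Indeed, with this choice, row $i$ contributes to $\mathrm{Br}_{\mathcal F}$ the amount
$$\mathrm{Br}_{F_{\theta_i}}(\alpha_i',\alpha_i)+\beta_i\Big(s_is_i'-\sum_{j\ne i}T_{ij}T_{ij}'\Big).\tag{3}$$
By Property 1, this is positive for distinct rows and at most one eighth of their squared distance. So $\mathcal F$ is strictly convex and $1/4$-smooth. The projection on $\mathcal K$ is
$$(m,T)\mapsto\big(Hm,\ HT+H\,\mathrm{diag}(\nu)\big),\qquad\nu_j=\max\{-(HT)_{jj},0\}/H_{jj}.\tag{4}$$
For $\epsilon>0$, projected gradient descent on $\mathcal F+\frac\epsilon2\|\cdot\|^2$ with step $1/(\epsilon+1/4)$ converges geometrically, at a rate depending only on $\epsilon$ [Bubeck, 2015, Theorem 3.10].

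**Removing the entrywise constraint.** When $R<\infty$, the proof of Theorem 1 shows that $\{z\in L:\mathcal L(z)\le\mathcal L(0)\}$ has radius $O(\sqrt n)$ whp. Hence, simultaneously for all upper bounds on the Tucker rank, the rank-constrained MLE exists and has bounded Frobenius norm without an entrywise constraint.

**Limitations.**

- When $R=\infty$, we do not distinguish exact separation from a finite but diverging MLE.
- For $\mathcal C\neq0$, the boundary is characterized by $\mathcal F$ and is not given in closed form.
- Theorems 2 and 3 do not describe rank-constrained estimates.
- The pair $(m,T)$ depends on the unknown $\theta$, so Theorem 2 does not yet give confidence intervals.

## 4 Proofs

We prove the theorems first and the lemmas afterwards. Let $\hat z_\epsilon$ and $P_\epsilon=(m_\epsilon,T_\epsilon)$ minimize $\mathcal L$ and $\mathcal F$ with $\frac\epsilon2\|\cdot\|^2$ added. Their squared norms are at most $2n\log2/\epsilon$.

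Put $U_k=X_kQ_k$ and $\tilde X_k=X_kQ_k^\perp$, where $(Q_k,Q_k^\perp)$ is orthogonal. The Gaussian matrices $\tilde X_k$ are independent of $(U_1,\dots,U_K,y)$. Viewing $\mathcal C$ as a multilinear form, $\theta_i=\mathcal C(u_i)$, where $u_i$ lists row $i_k$ of each $U_k$. Also $\|\theta\|/\sqrt n\to\|\mathcal C\|_F$.

A possibly random matrix $N$ is *diffuse* if $\|N\|\le C$ and $\mathbb E\|N\|_4^4=o(n)$. Rectangular matrices are padded with zero rows.

A *program vector* in mode $k$ is built from the columns of $U_k$ and auxiliary vectors of i.i.d. signs by a fixed finite list of operations. Each operation multiplies by $H_k$ or applies a Lipschitz function entrywise to earlier vectors. A *word* is a finite product of factors $H_k$ and $\mathrm{diag}(x)$, with $x$ an entrywise bounded program vector.

A *simple vector* is a fixed linear combination of products $x_1\otimes\cdots\otimes x_K$ of bounded program vectors. A *simple matrix* is a fixed linear combination of Kronecker products of words. Let $\mathsf V$ consist of the sequences of vectors that, for each $\delta>0$, are whp within $\delta\sqrt n$ of some simple vector. Define $\mathsf M$ likewise for matrices, in Frobenius norm.

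### Proof of Theorem 1

By Lemmas 4 and 5, $\|P_\epsilon\|/\sqrt n$ and $\|\hat z_\epsilon\|/\sqrt n$ have a common non-random limit $R_\epsilon$. Interlacing two sequences of models shows that it depends only on $(\epsilon,\lambda,\mathcal C)$. Put $R=\sup_{\epsilon>0}R_\epsilon$.

The norm of a ridge minimizer is nonincreasing in $\epsilon\ge0$, which settles the case $R=\infty$. If $R<\infty$, Lemma 2 shows that for each $\delta>0$ and each small enough $\epsilon$, whp both unpenalized minimizers exist and
$$\|\hat z-\hat z_\epsilon\|+\|P-P_\epsilon\|\le\delta\sqrt n.\tag{5}$$
This proves convergence.

*Part 1.* If $R<\infty$, Lemma 2 and convexity give $\mathcal L(z)\ge c\sqrt n\|z-\hat z\|$ for all $z\in L$ with $\|z-\hat z\|\ge\sqrt n$. So $\{\mathcal L\le n\log2\}$ has radius $O(\sqrt n)$. The model with ratios $\lambda'$ is obtained by deleting columns of the $\tilde X_k$, and its MLE lies in this set.

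Next, $\mathbb E\|H\nabla\mathcal L(\theta)\|^2\le p/4$. Hence $\|H\nabla\mathcal L(\theta)\|\le\sqrt{\kappa n}$ with probability at least $3/4-o(1)$. Apply Lemma 2 at $\theta$ with $\delta=1$. Its constant $\gamma$ is uniform over $\max_k\lambda_k\le1/2$. If $\sqrt\kappa<\gamma$, then $\|\hat z-\theta\|\le\sqrt n$ with that probability, so $R<\infty$.

*Part 2.* Call a nonzero $(m,T)\in\mathcal K$ *separating* if, for every $i$, some $W\in\mathcal W$ with $\|W\|\le t_i$ satisfies $(2Y_i-1)(m_i+s_iG+W)\ge0$. Then $\mathcal F\le n\log2$ along its ray. Being Lipschitz and strictly convex, $\mathcal F$ decreases strictly in this direction from every point, so it has no minimizer.

Let $\kappa>1/2$. Take $T=H$ and $m=0.45\sqrt{\kappa(1-\kappa)}\,\theta$. By Lemma 1(a), whp $s_i^2=H_{ii}(1-H_{ii})<t_i^2$ and $m_i/s_i$ lies between $0.4\theta_i$ and $0.5\theta_i$ for all $i$. Lemma 8(a) shows that this pair is separating.

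Now let $\mathcal C=0$ and $\kappa<1/2$. Put $F^*(\tau)=F_0(0,\tau\sqrt{1-\kappa},\tau\sqrt\kappa)$ for $\tau\ge0$. The minimizer in (1) is $\tau Z$, with $\|Z\|=1$ and $\mathbb E[GZ]=\sqrt{1-\kappa}$. The part of $Z$ having the sign of $2Y-1$ contributes at most $1/\sqrt2$ to $\mathbb E[GZ]$. By Cauchy–Schwarz, the remaining part $Z^-$ satisfies
$$0<\sqrt{1-\kappa}-1/\sqrt2\le\mathbb E|GZ^-|\le3^{1/4}(\mathbb E|Z^-|)^{1/2}.$$
Thus $F^*(\tau)\ge\tau\mathbb E|Z^-|\ge c\tau$. Since $(F^*)'(0)<0$, the function $F^*$ has a minimizer $\tau>0$.

Consider $(m,T)=(0,\tau H/\sqrt\kappa)$. There $\nabla_m\mathcal F=0$ by symmetry. Up to $o_P(\sqrt n)$ in Frobenius norm, $\nabla_T\mathcal F=\beta T-\omega I$, where $\beta$ and $\omega=\beta t-\partial_tF_0$ are evaluated at $(0,\tau\sqrt{1-\kappa},\tau\sqrt\kappa)$. Since $0=(F^*)'(\tau)=\beta\tau-\sqrt\kappa\,\omega$, we have $H(\beta T-\omega I)=0$. Lemma 2 places $P$ within $o_P(\sqrt n)$ of this pair, so $R=\tau$.

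*Part 3.* We use the following consequence of [Amelunxen et al., 2014, Theorem I]. Let $\mathsf K\subset\mathbb R^d$ be a closed convex cone and $g\sim N(0,I)$. A uniformly random subspace of dimension at least $\mathbb E\,\mathrm{dist}^2(g,\mathsf K)+cd$ contains a nonzero point of $\mathsf K$ whp. We apply this to $\mathrm{col}(\tilde X_k)$, conditionally on the $U_k$.

Choose $u_2^0,\dots,u_K^0$ so that $e=\mathcal C(\cdot,u_2^0,\dots,u_K^0)$ is a unit vector, and put $\vartheta=U_1e$. Let $\mathcal I_1$ consist of the indices $j$ such that $|\vartheta_j|\ge\delta$ and row $j$ of $U_1$ has norm at most $1/\delta$. Let $\mathsf B_1$ be the set of vectors that vanish off $\mathcal I_1$ and satisfy $x_j\,\mathrm{sign}(\vartheta_j)\in[\delta,1/\delta]$ on it.

As $d_1\to\infty$ and then $\delta\to0$,
$$d_1^{-1}\mathbb E_g\,\mathrm{dist}^2(g+N_0\vartheta,\mathsf B_1)\to\mathbb E\min\{G+N_0|G'|,0\}^2,$$
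where $G'$ is an independent copy of $G$. Fix $N_0$ large and then $\delta$ small, so that the left side and $|\mathcal I_1^c|/d_1$ are below $\lambda_1/4$ whp. Apply the cited theorem to $\mathrm{cone}(\mathsf B_1)+\mathbb R\vartheta$. Since $\vartheta\in\mathrm{col}(X_1)\setminus\mathrm{col}(\tilde X_1)$ almost surely, we obtain $x_1\in\mathsf B_1\cap\mathrm{col}(X_1)$.

Choose $\mu_0\ge1$ with $2\Phi(1-\mu_0)\le\lambda_1/8$, where $\Phi$ is the normal distribution function. Put $\mu_1=2^K\mu_0/\delta^2$. For $k\ge2$, let $\mathcal I_k$ index the rows of $U_k$ within distance one of $N_1u_k^0$. On $\mathcal I=\prod_k\mathcal I_k$ we have
$$\theta_i=N_1^{K-1}\big(\vartheta_{i_1}+O(1/(\delta N_1))\big).$$
Fix $N_1$ so large that, on $\mathcal I$, $\theta_i$ has the sign of $\vartheta_{i_1}$ and $2(1+\mu_1^2)\sigma(-|\theta_i|)\le\lambda_1/8$. Each $|\mathcal I_k|/d_k$ has a positive limit.

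For $k\ge2$, let $\mathsf B_k$ be the set of vectors that vanish off $\mathcal I_k$ and have entries in $[1,2]$ on it. Testing with the entries $1+\mathbf 1\{g_j>0\}$ gives $\mathbb E\,\mathrm{dist}^2(g,\mathrm{cone}(\mathsf B_k))\le d_k-c|\mathcal I_k|$. For $\lambda_k$ close to one, there is therefore $x_k\in\mathsf B_k\cap\mathrm{col}(X_k)$ whp.

Let $T$ project on $\bigotimes_k(\mathrm{col}(\tilde X_k)\cap\mathbb R^{\mathcal I_k})$. Each factor is a uniformly random subspace of $\mathbb R^{\mathcal I_k}$ of dimension $p_k-r_k-|\mathcal I_k^c|$. For $\lambda_2,\dots,\lambda_K$ close to one, $T_{ii}$ thus converges uniformly on $\mathcal I$ to a number in $[\lambda_1/2,\lambda_1]$. In particular $t_i^2/s_i^2\ge\lambda_1/4$ there.

A positive multiple $m$ of $\bigotimes_kx_k$ has the sign of $\theta$ and satisfies $|m_i|/s_i\in[\mu_0,\mu_1]$ on $\mathcal I$. All rows of $(m,T)$ outside $\mathcal I$ vanish. By Lemma 8(b), $(m,T)$ is separating. □

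### Proof of Theorem 2

Lemma 5 gives the three limits for each $\epsilon>0$. We let $\epsilon\to0$ using (5). Since $\|\Xi\|\le C$, this controls every term except $\mathbb E\psi_i(Z_i,Y_i)$. For that term, Property 1(3) gives
$$\sum_i\mathbb E\,\mathrm{Br}_{\ell(\cdot,Y_i)}(Z_{i,\epsilon},Z_i)\le\delta^2n/8.$$
The second moments of these variables sum to $O(n)$, and $\sigma'$ is bounded below on bounded intervals. Hence $n^{-1}\sum_i\mathbb E|Z_{i,\epsilon}-Z_i|$ tends to zero with $\delta$, uniformly in $n$. The bounds on $\tau_j$ follow from Lemmas 1(a) and 3(b). □

### Proof of Theorem 3

Let $\Pi_k$ project on $\mathrm{col}(U_k)$, and put $\Delta=n^{-1/2}\max_k\|(I-\Pi_k)\hat z_{(k)}\|$. Since $(I-\Pi_k)X_kQ_k=0$, whp $\Delta$ is at most $C$ times the quantity in the theorem.

Suppose the theorem fails. Then $\limsup\mathbb P(\Delta<c)>0$ for every $c>0$. Consequently:

$(*)$ *A quantity that converges in probability to a constant, and is bounded in absolute value by $C\Delta+o_P(1)$, has limit zero.*

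By (5) and Lemma 4, both $m$ and the mean score $\bar v=(\mathbb E\sigma(Z_i)-\sigma(\theta_i))_i=\nabla_m\mathcal F(P)$ belong to $\mathsf V$.

*Step 1: the mean is multilinear.* Put $\Pi=\bigotimes_k\Pi_k$. By Lemma 4(a) and $U_k^TU_k/d_k\to I$, there is a non-random core $\mathcal C'$ such that $\Pi m$ is within $o_P(\sqrt n)$ of $(\mathcal C'(u_i))_i$. In particular $m-\Pi m\in\mathsf V$.

For a simple rank-one $x$, the vector $(I-\Pi)x$ is a sum of $K$ rank-one tensors, each with a factor orthogonal to some $U_k$. Theorem 2 gives
$$|\langle m-\Pi m,x\rangle|=|\langle\hat z,(I-\Pi)x\rangle|+o_P(n)\le C\Delta n+o_P(n).$$
By $(*)$, $m-\Pi m$ is asymptotically orthogonal to the simple vectors that approximate it. Therefore
$$\sum_i(m_i-\mathcal C'(u_i))^2=o_P(n).\tag{6}$$

*Step 2: the fit is locally calibrated.* Obtain $x_k$ by applying a nonzero, nonnegative, compactly supported Lipschitz function to the rows of $U_k$. Put $x=\bigotimes_kx_k$ and $h_k=x_k/\|x_k\|$. We show that
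$$\langle\bar v,x\rangle=o_P(n).\tag{7}$$

Condition on $y$, the $U_k$ and the vectors $\tilde X_k^Th_k$. Rotate the columns of $\tilde X_k$ so that $\tilde X_k^Th_k=\rho_ke_1$, where $\rho_k/\sqrt{p_k}\to1$. Its first column is then $\rho_kh_k+g_k$, with $g_k\sim N(0,I-h_kh_k^T)$ independent of the other columns.

Delete this column in every mode, obtaining a subspace $L'\subset L$ with projection $H'$. Let $z'$ minimize $\mathcal L$ over the ball of radius $(R+1)\sqrt n$ in $L'$. The score $v'=\sigma(z')-y$ is conditionally independent of the $g_k$.

Each mode loses one direction, which is orthogonal to $U_k$. Hence $\|\hat z-H'\hat z\|\le K\Delta\sqrt n$. The score $\hat v=\sigma(\hat z)-y$ is orthogonal to $L$, and $\mathcal L$ is convex and $1/4$-smooth. Thus, whp,
$$2\|v'-\hat v\|^2\le\mathcal L(z')-\mathcal L(\hat z)\le\mathcal L(H'\hat z)-\mathcal L(\hat z)\le K^2\Delta^2n/8.$$

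The tensor $\bigotimes_k(\rho_kh_k+g_k)$ lies in $L$ and has norm $O(\sqrt n)$. So its inner product with $v'$ is $O(\Delta n)$. In the expansion of this inner product, every term containing some $g_k$ has conditional mean zero and variance $O(n^2/\min_kd_k)$. The remaining term is $\langle v',x\rangle\prod_k(\rho_k/\|x_k\|)$, and the product is bounded below. Hence $|\langle\hat v,x\rangle|\le C\Delta n+o_P(n)$. Theorem 2 and $(*)$ give (7).

*Step 3: these two properties are incompatible.* By Lemma 3(b), the centered variables $\zeta_i=Z_i-m_i$ satisfy $|\zeta_i|\le C(1+|G|)$ and $\mathbb E\zeta_i^2\ge c$. Hence $\mathbb Ee^{2|\zeta_i|}\le C$ and
$$\mathbb Ee^{\zeta_i}-1\ge\tfrac12\mathbb E[\zeta_i^2e^{-|\zeta_i|}]\ge\frac{(\mathbb E\zeta_i^2)^2}{2\,\mathbb E[\zeta_i^2e^{|\zeta_i|}]}\ge c.$$
Since $e^z-e^{2z}\le\sigma(z)\le e^z$, for all $i$ and $\mu$ we have
$$(1+c)e^\mu-Ce^{2\mu}\le\mathbb E\sigma(\mu+\zeta_i)\le Ce^\mu.$$

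Choose $u^0$ with $\mathcal C(u^0)=-1$. Obtain $u$ by multiplying its first component by a large constant $N_0$, and consider
$$\mathbb E\sigma(\mathcal C'(u)+\zeta_i)-\sigma(\mathcal C(u))=\mathbb E\sigma(N_0\mathcal C'(u^0)+\zeta_i)-\sigma(-N_0).$$
If $\mathcal C'(u^0)<-1$, the upper bound makes this negative. Otherwise, monotonicity and the lower bound at $\mu=-N_0$ make it positive. In both cases it is bounded away from zero uniformly in $i$, and it remains so on a neighborhood of $u$.

Support the functions of Step 2 in that neighborhood, which has positive Gaussian measure. Then (6) gives $|\langle\bar v,x\rangle|\ge cn$ whp, contradicting (7). □

### Lemmas

**Lemma 1.** *The following hold whp.*

*(a) The singular values of $X_k/\sqrt{d_k}$ lie in $[c,C]$, and $\max_i|H_{ii}-\kappa|=o(1)$.*

*(b) There is $\eta>0$, depending only on $K$ and an upper bound below one for the $\lambda_k$, such that $\sum_{i\notin S}z_i^2\ge\eta\|z\|^2$ for all $z\in L$ and $|S|\le\eta n$.*

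*(c) For fixed $q$, uniformly over diagonal matrices with $\|D_l\|\le1$, both*
$$\mathrm{off}(H_kD_1H_k\cdots D_qH_k)\quad\text{and}\quad\sqrt{d_k}\,X_k^+D_1H_k\cdots D_qH_k$$
*have $\|\cdot\|_4$ norm at most $C\sqrt{\log d_k}$.*

*Proof.* Part (a) follows from the Gaussian singular value bounds and the beta law of $(H_k)_{jj}$.

For (b), delete a given set of at most $\eta_kd_k$ rows of $X_k$. The smallest singular value is then at least $\sqrt{(1-\eta_k)d_k}-\sqrt{p_k}-u$, except with probability $e^{-u^2/2}$. A union bound proves the claim for one mode when $\eta_k$ is small.

Now let $z$ be a matrix whose columns and rows lie in spaces with constants $\eta_1$ and $\eta_2$, and let $S$ have density at most $\eta_1\eta_2$. At most a fraction $\eta_2$ of the columns meet $S$ in density above $\eta_1$. The other columns carry at least $\eta_2\|z\|_F^2$, and each keeps a fraction $\eta_1$ of its squared norm outside $S$. Induct on the number of modes.

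For (c), write $d=d_k$ and $X_k=OX^0$, with $O$ Haar on $SO(d)$ and independent of the Gaussian matrix $X^0$. Condition on an $X^0$ satisfying (a). Both matrices are $C$-Lipschitz in $O$ and in the $D_l$ for the Frobenius norm. Their entries have mean zero, as one sees by multiplying $O$ on the left by diagonal sign matrices of determinant one.

Lipschitz functions on $SO(d)$ have deviation probabilities at most $2e^{-cdu^2}$ [Meckes, 2019]. Each entry therefore has fourth moment $O(d^{-2})$, and each $\|\cdot\|_4$ norm exceeds $C+u$ with probability at most $2e^{-cdu^2}$. Take $u=C\sqrt{\log d}$ and a union bound over diagonal entries in a grid of mesh $d^{-1/2}$. □

**Lemma 2.** *Assume Lemma 1(b) and $\|\theta\|\le C\sqrt n$. Let $f$ be $\mathcal L$ on $L$ or $\mathcal F$ on $\mathcal K$. For $\delta\in(0,1]$, there is $\gamma=\gamma(C,\eta,\delta)>0$ such that*
$$\mathrm{Br}_f(x',x)\ge\gamma n\quad\text{whenever}\quad\|x\|\le C\sqrt n,\quad\|x'-x\|=\delta\sqrt n.$$
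*In particular, if the $\epsilon$-ridge minimizer has norm at most $C\sqrt n$ and $\epsilon C\delta<\gamma$, then $f$ has a minimizer within $\delta\sqrt n$ of it.*

*Proof.* Write $x_i$ for row $i$ of $x$. For large $C_1$, at most $\eta n$ indices have $|\theta_i|+\|x_i\|+\|x_i'\|>C_1$. Apply Lemma 1(b) to every column of $x'-x$. The other indices then carry squared distance at least $\eta\delta^2n$. At least $\eta\delta^2n/(2C_1^2)$ of them have $\|x_i'-x_i\|^2\ge\eta\delta^2/2$.

Each such row contributes at least a positive constant, by compactness. For $\mathcal F$, this uses that (3) is a continuous function of $\theta_i,\alpha_i,\alpha_i'$ and one angle. All other contributions are nonnegative.

At the ridge minimizer $x$, we have $\langle\nabla f(x),x'-x\rangle\ge-\epsilon C\delta n$. So $f(x')>f(x)$ on the sphere, and convexity finishes the proof. □

**Lemma 3.** *Assume Lemma 1(a,b) and $\|\theta\|\le C\sqrt n$. Let $(m,T)$ be the lifted minimizer with penalty $\epsilon\ge0$. Define*
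$$b_i=\beta_i+\epsilon,\quad B=\mathrm{diag}(b),\quad\Gamma=X(X^TBX)^{-1}X^T,\quad a_i=1/\Gamma_{ii}-b_i,\quad A=\mathrm{diag}(a).$$

*(a) We have $s_i,t_i>0$, $0<a_i\le C$, $(a_i+\epsilon)t_i\le1$ and $T=\Gamma(A+B)\,\mathrm{diag}(t)$. The vector $\bar v=\nabla_m\mathcal F+\epsilon m$ is orthogonal to $L$. Moreover $W_i=f_i(s_iG,Y_i)$, where $w=f_i(x,y)$ is the unique solution of*
$$\sigma(z)-y+\epsilon z=\bar v_i+b_ix-a_iw,\qquad z=m_i+x+w.\tag{8}$$

*(b) If $\epsilon=0$ and $\|(m,T)\|\le C\sqrt n$, then $cH\preceq TT^T\preceq CH$. Also $\mathrm{Var}(Z_i)\ge c$ and $|Z_i-m_i|\le C(1+|G|)$ for every $i$.*

*Proof.* (a) Put $\omega_j=\beta_jt_j+\|V_j^\perp\|>0$. By (2), column $j$ of the penalized gradient is $BTe_j-\omega_je_j$. With a multiplier $\nu_j\ge0$ for the constraint $t_j\ge0$, optimality gives $Te_j=(\omega_j+\nu_j)\Gamma e_j$. Thus $t_j>0$, $\nu_j=0$, and $\omega_j=(a_j+b_j)t_j$. Next,
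$$a_j=\min\Big\{\sum_{i\ne j}b_iz_i^2:\ z\in L,\ z_j=1\Big\}\le\max_ib_i/H_{jj}.\tag{9}$$
Since $e_j\notin L$, we have $a_j>0$, and row $j$ of $\Gamma$ has a nonzero off-diagonal entry. Hence $s_j>0$.

The two expressions for $\omega_j$ give $\|V_j^\perp\|=(a_j+\epsilon)t_j$. By Property 1,
$$V_j=\mathbb EV_j+\beta_js_jG-(a_j+\epsilon)W_j,$$
which is (8). Optimality in $m$ gives $\bar v\perp L$. From (8) we also record
$$\partial_xf_i=\frac{b_i-\epsilon-\sigma'(z)}{a_i+\epsilon+\sigma'(z)},\qquad\frac1{a_i+\epsilon+1/4}\le f_i(x,1)-f_i(x,0)\le\frac1{a_i+\epsilon}.\tag{10}$$
Gaussian integration by parts and $W_i\in\mathcal W$ give $\mathbb E\,\partial_xf_i(s_iG,Y_i)=0$.

(b) Outside a set of at most $\eta n/2$ indices, $(\theta_i,\alpha_i)$ lies in a fixed compact set. There, $\omega_i\ge\|V_i^\perp\|\ge c$ and $a_i\ge c$. The identity $\mathbb E\partial_xf_i=0$ then gives
$$b_i\ge\frac{a_i}{a_i+1/4}\,\mathbb E\sigma'(Z_i)\ge c.$$
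Lemma 1(b) now yields $4H\preceq\Gamma\preceq CH$. Together with (9), it also yields $a_j\ge c$ for *every* $j$. So all $\omega_j$ are bounded.

Applying Lemma 1(b) again to $TT^T=\Gamma\,\mathrm{diag}(\omega)^2\Gamma$ proves the matrix bounds. Finally, $\mathrm{Var}(Z_i)=(TT^T)_{ii}$, and (10) shows that $Z_i$ is $C$-Lipschitz in $(G,Y_i)$. □

**Lemma 4.** *(a) For $x,x'\in\mathsf V$, $\langle x,x'\rangle/n$ converges in probability to a constant. The class $\mathsf V$ is closed under entrywise functions of finitely many members, provided the function is Lipschitz, or bounded and continuous. It contains the diagonal and the vector of row norms of each member of $\mathsf M$.*

*(b) For $\epsilon>0$, $m_\epsilon\in\mathsf V$ and $T_\epsilon\in\mathsf M$.*

*(c) For $\epsilon>0$, the matrices $\mathrm{off}(T_\epsilon)$, $\mathrm{off}(T_\epsilon T_\epsilon^T)$ and $\Xi T_\epsilon$ have bounded norm whp and satisfy $\|\cdot\|_4^4=o_P(n)$.*

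*Proof.* (a) We use the master theorem of [Yang, 2020], in its version for rectangular matrices. Consider vectors generated from independent standard Gaussian vectors by finitely many operations of two kinds: polynomially bounded entrywise maps, and multiplication by an independent normalized Gaussian matrix or its transpose. If the aspect ratio converges, the empirical average of any polynomially bounded function of their entries has a non-random limit.

By Lemma 1(a), $H_k$ is approximated in operator norm by fixed polynomials in $(U_kU_k^T+\tilde X_k\tilde X_k^T)/d_k$. By induction on the operations, $U_kU_k^Tx/d_k$ is asymptotically a fixed combination of the columns of $U_k$. So joint empirical laws of program vectors converge in probability in the Wasserstein distance $W_2$. In particular, program vectors are approximated by their truncations.

Inner products of rank-one tensors factor over the modes, which proves the first claim. Simple vectors are bounded and form an algebra, so polynomial approximation gives closure under Lipschitz functions. A bounded continuous function is approximated by bounded Lipschitz ones on a compact set containing all but $\delta n$ of the entries.

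For a word $N$ and independent sign vectors $g^l$, the average of $q$ entrywise products $g^l\odot Ng^l$ estimates the diagonal of $N$ with mean squared error $O(d_k/q)$. The squared error is $O(d_k/q)$ whp as well, because its variance is $O(d_k)$: it is a sum of squares of entries of a fixed matrix-valued linear map of the signs, multiplied by signs, and the Efron–Stein inequality applies. After truncation this average is a program vector. Hence diagonals of simple matrices lie in $\mathsf V$.

The row norms of a simple $N$ are the square roots of the diagonal entries of $NN^T$, so they also lie in $\mathsf V$. Both maps are contractions from the Frobenius norm, so the conclusions extend to $\mathsf M$.

(b) The linear spaces $\mathsf V$ and $\mathsf M$ are invariant under multiplication by $H$, and $\theta\in\mathsf V$. If $x\in\mathsf V$, then $\mathrm{diag}(x)\in\mathsf M$. If $x$ is also bounded and $N\in\mathsf M$, then $\mathrm{diag}(x)N\in\mathsf M$: approximate $N$ first, and then $x$.

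In (2), replace $\beta_i$ by the bounded continuous function $\partial_sF_{\theta_i}/\max(s_i,\delta)$. This changes the gradient by at most $\delta\sqrt n$. By (a), the gradient therefore maps feasible members of $\mathsf V\times\mathsf M$ into $\mathsf V\times\mathsf M$. The projection (4) preserves this class too, because $H_{jj}\to\kappa$ uniformly.

Thus every projected gradient iterate started at zero lies in the class. These iterates approach $P_\epsilon$ at a rate independent of $n$, which proves (b).

(c) Lemma 3(a) and $\|\Gamma\|\le1/\epsilon$ give $\|T_\epsilon\|\le C$. Approximating one factor at a time shows that $T_\epsilon T_\epsilon^T\in\mathsf M$. For a Kronecker product $N=\bigotimes_kN_k$ of words, Lemma 1(c) gives $\|\Xi N\|_4^4=o_P(n)$ and
$$\|\mathrm{off}(N)\|_4^4=\prod_k\|N_k\|_4^4-\prod_k\|N_k-\mathrm{off}(N_k)\|_4^4=o_P(n).$$
Consider the norm $(\sum_i\max_jN_{ij}^2)^{1/2}$. It is at most $n^{1/4}\|N\|_4$ and at most $\|N\|_F$. Hence it is $o_P(\sqrt n)$ on $\mathrm{off}(N)$ and $\Xi N$ for every $N\in\mathsf M$. Conclude with the inequality $\|N\|_4^4\le\|N\|^2\sum_i\max_jN_{ij}^2$. □

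**Lemma 5.** *Fix $\epsilon>0$. Then $\|\hat z_\epsilon\|-\|P_\epsilon\|=o_P(\sqrt n)$, and the three limits in Theorem 2 hold with $(\hat z_\epsilon,P_\epsilon)$ in place of $(\hat z,P)$.*

*Proof.* Every subsequence has a further one along which the conclusions of Lemmas 1(a,b) and 4(c) hold almost surely. We may thus condition on the features. Use the notation of Lemma 3, and put
$$M=\Gamma(A+B)-I=\mathrm{off}(T)\,\mathrm{diag}(t)^{-1},\qquad\Omega=\mathrm{diag}(t)^2.$$
These matrices have bounded norm, and $(M\Omega M^T)_{ii}=s_i^2$. Expanding $M\Omega M^T=\mathrm{off}(T)\mathrm{off}(T)^T$ and using Lemma 4(c) shows that its off-diagonal part is diffuse.

By (10), $t_j^2\ge c\,\sigma'(\theta_j)$. So the fraction of indices with $t_j<\delta$ tends to zero with $\delta$, uniformly in $n$. Treating these columns separately shows that $M$ and $\Xi(M+I)$ are diffuse. Since $HB\Gamma=H$, for every $w$ we have
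$$(M+I)w\in L,\qquad(BM-A)w\perp L.\tag{11}$$

*Smoothing.* Fix $\delta\in(0,1/2)$. With independent standard normal variables, realize
$$y_i=\mathbf 1\{\sqrt{1-\delta^2}\,\xi_{i1}+\delta\xi_{i0}\le\Phi^{-1}(\sigma(\theta_i))\},\qquad\chi_i=\mathbb E[y_i\mid\xi_{i1}].$$
Then $\mathbb E(y_i-\chi_i)^2\le C\delta$. For $\xi_i=(\xi_{i1},\xi_{i2})$, set
$$h_i(x,\xi_i)=\chi_if_i(x,1)+(1-\chi_i)f_i(x,0)+\nu_i\xi_{i2}.$$
Choose $\nu_i$ so that $\mathbb Eh_i(s_iG,\xi_i)^2=t_i^2$. Conditional expectation lowers the second moment by at most $C\delta$, so this is possible with $\nu_i^2\le C\delta$. By (10), Lemma 6 applies. Let $x^q,w^q$ be its iterates.

*Contraction.* Write $\dot x^q=x^{q+1}-x^q$, $\dot w^q=w^{q+1}-w^q$, and $\|x\|_b^2=\sum_ib_ix_i^2$, and define $\|\cdot\|_a$ likewise. Apply (11) to $\dot w^q$ and take the inner product of the two vectors. Cross terms are negligible by Lemma 6(b), so
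$$\mathbb E\|\dot x^{q+1}\|_b^2=\mathbb E\|\dot w^q\|_a^2+o(n).$$

For fixed $y$, increments in (8) satisfy $b_i\dot x-a_i\dot w=\varsigma(\dot x+\dot w)$ with $\varsigma\in[\epsilon,\epsilon+1/4]$. This implies $|\dot x|\le C|\dot x+\dot w|$, and hence
$$(\dot x+\dot w)(b_i\dot x-a_i\dot w)\ge\rho\,b_i\dot x^2,$$
for some $\rho\in(0,1)$ independent of $\delta$. The left side is concave in $\dot w$, so the inequality also holds for increments of $h_i$. Lemma 6(b) then gives
$$\mathbb E\|\dot w^q\|_a^2\le(1-\rho)\mathbb E\|\dot x^q\|_b^2+o(n).$$
Therefore $\mathbb E\|\dot x^q\|^2\le C(1-\rho)^qn+o(n)$. Here $C$ does not depend on $\delta$, by Lemma 6(a).

*Identification.* Put $z^q=m+(M+I)w^q\in L$ and $\tilde z_i=m_i+x_i^q+f_i(x_i^q,y_i)$. By (8), the penalized score at $\tilde z$ is $\bar v+Bx^q-Af(x^q,y)$. By (11), its distance from $L^\perp$ is at most
$$C\big(\|\dot x^q\|+\|w^q-f(x^q,y)\|\big),$$
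and so is $\|z^q-\tilde z\|$. Strong convexity and smoothness give
$$\mathbb E\|\hat z_\epsilon-z^q\|^2+\mathbb E\|\hat z_\epsilon-\tilde z\|^2\le C\big(\delta+(1-\rho)^q\big)n+o(n).\tag{12}$$

Each normalized statistic in the lemma is a $Cn^{-1/2}$-Lipschitz function of $(\hat z_\epsilon,y)$. Evaluated at $(z^q,\chi)$, it has variance $O(1/n)$ by the Gaussian Poincaré inequality. It remains to compute the means.

Lemma 6(a) gives $\|\mathbb Ez^q-m\|=o(\sqrt n)$ and $\mathbb E\|z^q\|^2=\|m\|^2+\|T\|_F^2+o(n)$. Lemma 6(c) with $N=\Xi(M+I)$ gives the mean of the coefficient statistic. After averaging over $\xi_{i0}$, the quantity $\psi_i(\tilde z_i,y_i)$ is a Lipschitz function of $(x_i^q,\xi_i)$. So Lemma 6(c) with $N=M$ gives
$$\sum_i\big|\mathbb E\psi_i(\tilde z_i,y_i)-\mathbb E\psi_i(Z_i,Y_i)\big|=o(n).$$
Let $n\to\infty$, and then $q\to\infty$ and $\delta\to0$ in (12). □

**Lemma 6.** *Let $M$ and $\Omega=\mathrm{diag}(t_i^2)$ be deterministic, with $\Omega$ bounded and with $M$ and $\mathrm{off}(M\Omega M^T)$ diffuse. Put $s_i^2=(M\Omega M^T)_{ii}$. Let $g\in\mathbb R^n$ and $\xi_i\in\mathbb R^2$ be independent standard Gaussian vectors. Let $h_i$ be $C^2$ functions with uniformly bounded first and second derivatives such that, at the argument $(s_iG,\xi_i)$,*
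$$\mathbb Eh_i=\mathbb E\partial_xh_i=0,\qquad\mathbb Eh_i^2=t_i^2.$$
*Define $w^0=\Omega^{1/2}g$, $x^q=Mw^{q-1}$ and $w_i^q=h_i(x_i^q,\xi_i)$. For fixed $q,q'$ and deterministic diffuse $N$:*

*(a) $\|\mathbb Ew^q\|^2+\|\mathrm{Cov}(w^q)-\Omega\|_F^2=o(n)$.*

*(b) $\sum_i|\mathbb E[w_i^q(Nw^{q'})_i]|=o(n)$ if $q\ge1$.*

*(c) The squared $W_2$ distances between the laws of $((Nw^q)_i,\xi_i)$ and $((N\Omega N^T)_{ii}^{1/2}G,\xi_i)$ sum to $o(n)$, where $G$ is independent of $\xi_i$.*

*Proof.* All iterates are $C$-Lipschitz functions of $(g,\xi)$, so their covariance matrices have bounded norm. Put $D^l=\mathrm{diag}(\partial_xh_i(x_i^l,\xi_i))$. "For most $i$" means uniformly outside a set of $o(n)$ indices.

*Gaussian approximation.* Suppose $\|\mathbb ED^l\|_F^2=o(n)$ for $1\le l\le q$, and let $\zeta=Nw^q$. The derivative of $\zeta$ with respect to a perturbation of $w^l$ is
$$J^l=ND^qM\cdots D^{l+1}M,\qquad J^q=N.$$
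It is diffuse by Lemma 7. So $\rho_i=\max_{l,j}|J^l_{ij}|$ satisfies $\mathbb E\rho_i^4\to0$ for most $i$.

Let $E^l_j$ be the Jacobian of $(x_j^l,\xi_j)$. The chain rule gives
$$\nabla^2\zeta_i=\sum_{l=1}^q\sum_jJ^l_{ij}(E_j^l)^T(\nabla^2h_j)E_j^l,\qquad\partial_{\xi_j}\zeta_i=\sum_{l=1}^qJ^l_{ij}\,\partial_\xi h_j.$$
Since $\sum_j(E_j^l)^TE_j^l\preceq CI$, both expressions have norm at most $C\rho_i$. In particular $\max_j\|\mathrm{Cov}(\zeta_i,\xi_j)\|\to0$ for most $i$.

By [Chatterjee, 2009, Theorem 2.2], a $C^2$ function $\phi$ of a standard Gaussian vector is within total variation distance
$$2\sqrt5\,\big(\mathbb E\|\nabla\phi\|^4\,\mathbb E\|\nabla^2\phi\|^4\big)^{1/4}/\mathrm{Var}(\phi)$$
of the normal law with the same mean and variance. Apply this to linear combinations of boundedly many such $\zeta_i$, possibly for different $N$ and $q$, and boundedly many $\xi_j$. Work along subsequences on which the covariances converge; a vanishing variance gives a degenerate normal limit.

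Outside the exceptional indices, the centered $\zeta_i$ are thus asymptotically jointly Gaussian and independent of the $\xi_j$. This holds uniformly in the indices. It holds in $W_2$ because all the variables are uniformly sub-Gaussian.

*Induction.* We prove (a) together with $\|\mathbb ED^q\|_F^2=o(n)$. Part (a) is trivial at $q=0$. Assume both statements before time $q$.

For most $i$, the variable $x_i^q$ then has mean $o(1)$, variance $s_i^2+o(1)$, and covariance $o(1)$ with every other coordinate. By the Gaussian approximation, there is a set $\mathcal I$ of $n-o(n)$ indices such that, uniformly over distinct $i,j\in\mathcal I$,
$$\mathbb Ew_i^q\to0,\quad\mathbb ED^q_{ii}\to0,\quad\mathrm{Var}(w_i^q)-t_i^2\to0,\quad\mathrm{Cov}(w_i^q,w_j^q)\to0.$$
Also $|\mathbb Ew_i^q|\le C(1+|\mathbb Ex_i^q|)$ for all $i$. Thus $\|\mathbb Ew^q\|^2$ and $\|\mathbb ED^q\|_F^2$ are $o(n)$.

The Gaussian approximation now applies to $\zeta=Nw^q$ for any diffuse $N$. Gaussian integration by parts gives, for most $i$,
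$$\mathrm{Cov}(w_i^q,\zeta_i)=\mathrm{Cov}(x_i^q,\zeta_i)\,\mathbb E\partial_xh_i(s_iG,\xi_i)+o(1)=o(1).\tag{13}$$
Choose $N_{ij}=\mathrm{Cov}(w_i^q,w_j^q)$ for distinct $i,j\in\mathcal I$, and $N_{ij}=0$ otherwise. This matrix has bounded norm and uniformly small entries, so it is diffuse. By (13),
$$\|N\|_F^2=\sum_i\mathrm{Cov}(w_i^q,(Nw^q)_i)=o(n).$$
Rows and columns outside $\mathcal I$ contribute $o(n)$ to $\|\mathrm{Cov}(w^q)-\Omega\|_F^2$. This completes the induction.

Equation (13) now holds for $\zeta=Nw^{q'}$ with any $q'$, and together with (a) it gives (b). Part (c) follows from (a) and the Gaussian approximation. □

**Lemma 7.** *Let $N_0,\dots,N_q$ be deterministic and diffuse. Let $D_1,\dots,D_q$ be bounded diagonal matrices whose diagonals are $C$-Lipschitz functions of a common standard Gaussian vector, with $\|\mathbb ED_l\|_F^2=o(n)$. Then $S=N_0D_1N_1\cdots D_qN_q$ is diffuse.*

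*Proof.* Induct on $q$. Write $S=A_lD_lB_l$, where each left factor $A_l$ is diffuse by induction. For a deterministic vector $x$, the chain rule gives
$$\|\nabla(Sx)_i\|^2\le C\sum_l\sum_j(A_l)_{ij}^2(B_lx)_j^2.\tag{14}$$
The Gaussian inequality $\mathbb E|\phi-\mathbb E\phi|^4\le C\,\mathbb E\|\nabla\phi\|^4$ and the bound $\|B_l\odot B_l\|\le\|B_l\|^2$ yield
$$\mathbb E\|S-\mathbb ES\|_4^4\le C\sum_l\mathbb E\|(A_l\odot A_l)(B_l\odot B_l)\|_F^2\le C\sum_l\mathbb E\|A_l\|_4^4=o(n).$$

For the mean, write $S=N_0D_1S'$. Apply (14) to $S'$, with left factors $A_l'$. For every unit vector $x$,
$$\mathrm{Var}((S'x)_i)\le\rho_i:=C\sum_l\mathbb E\max_j(A_l')_{ij}^2,\qquad\sum_i\rho_i=o(n).$$
By Cauchy–Schwarz, row $i$ of $\mathbb E[D_1S']$ has norm at most $C(|\mathbb E(D_1)_{ii}|+\sqrt{\rho_i})$. Hence $\|\mathbb ES\|_4^4\le C\|\mathbb ES\|_F^2=o(n)$. □

**Lemma 8.** *Let $\theta\ge0$ and $\bar\mu\ge\min(0.4\theta,1)$. There is $W\in\mathcal W$ with $(2Y-1)(\bar\mu+G+W)\ge0$ such that:*

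*(a) $\|W\|\le1$ if $\bar\mu\le\theta/2$.*

*(b) $\|W\|^2\le2\Phi(1-\bar\mu)+2(1+\bar\mu^2)\sigma(-\theta)$.*

*The case $\theta\le0$ follows by reversing signs.*

*Proof.* Put $\pi=\sigma(\theta)$ and $x=2\pi-1\le\min(\theta/2,1)$, and let $\varphi=\Phi'$. For $\mu\ge0$, let $S$ equal $\mu+G$ when this has the sign of $2Y-1$, and zero otherwise. The signs agree with probability $a=\frac12+x(\Phi(\mu)-\frac12)$. Direct integration gives
$$\mathbb E[GS]=a,\qquad\mathbb ES=\mu a+x\varphi(\mu),\qquad\mathbb ES^2=\mu\,\mathbb ES+a.$$

Since $0\le x\varphi(\mu)/a\le0.8x$, continuity provides $\mu\ge0$ with $\mathbb ES/a=\bar\mu$ and $\bar\mu-1\le\mu\le\bar\mu$. Define $W$ by $S/a=\bar\mu+G+W$. Using $1-a=1-\pi+x\Phi(-\mu)$ and $\mu\Phi(-\mu)\le\varphi(\mu)$, we get $\mu-\mathbb ES\le\mu(1-\pi)$. Hence
$$\|W\|^2=\frac{\mathrm{Var}(S)}{a^2}-1\le\frac{1-a+\bar\mu\mu(1-\pi)}{a}.$$
This gives (b). For (a), it suffices that $\bar\mu\mu\le(e^\theta-1)(2\Phi(\mu)-1)$. This follows from $2\Phi(\mu)-1\ge\frac23\min(\mu,1)$ and $\max(\theta/2,\theta^2/4)\le\frac23(e^\theta-1)$. □

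*Proof of Property 1.* Weak compactness and strict convexity of $\ell$ give a unique minimizer. The variable $V$ is bounded and takes both signs, so it is not affine in $G$. Thus $V^\perp\ne0$. The minimizer $W$ also minimizes $W'\mapsto\mathbb E[VW']$ on the ball, which proves part 1.

With the stated gradient, and $W'$ the minimizer at $\alpha'$,
$$\mathrm{Br}_{F_\theta}(\alpha',\alpha)=\mathbb E\,\mathrm{Br}_{\ell(\cdot,Y)}(Z',Z)+\mathbb E[V^\perp W']+t'\|V^\perp\|.$$
The last two terms have nonnegative sum, which gives the lower bound in part 3. The upper bound follows from $\sigma'\le1/4$ by using $-t'V^\perp/\|V^\perp\|$ as a competitor at $\alpha'$.

These two bounds identify the gradient. They also give strict convexity, since $Z$ determines $\alpha$. The function $F_\theta$ is continuous in $\theta$, locally uniformly in $\alpha$. By part 3, difference quotients approximate its gradient uniformly, so the gradient is jointly continuous. Finally, $F_\theta$ is even in $s$, so part 4 follows from parts 2 and 3. □

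## References

- Amelunxen, Lotz, McCoy and Tropp (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*.
- Bellec and Koriyama (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
- Bubeck (2015). Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*
- Candès and Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*
- Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*.
- Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
- Donoho and Montanari (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields*.
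- [Draft] Binary tensor regression with multi-mode features. Paper sketch for AISTATS.
- Dudeja, Sen and Lu (2024). Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.
- Gorini, Jones, Kunisky and Pesenti (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
- Hu, Lee and Wang (2022). Generalized tensor decomposition with features on multiple modes. *J. Comput. Graph. Statist.*
- Indyk and Szarek (2010). Almost-Euclidean subspaces of $\ell_1^N$ via tensor products. *RANDOM*.
- Lei, Bickel and El Karoui (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields*.
- Ma and Ping (2017). Orthogonal AMP. *IEEE Access*.
- Mallory, Huang and Austern (2025). Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752.
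- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Montanari and Saeed (2022). Universality of empirical risk minimization. arXiv:2202.08832.
- Opper and Winther (2001). Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E*.
- Sur and Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*.
- Wang and Li (2020). Learning from binary multiway data: probabilistic tensor decomposition and its statistical optimality. *J. Mach. Learn. Res.*
- Yang (2020). Tensor programs III: neural matrix laws. arXiv:2009.10685.
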